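# Calibrating without Ranking: Sharp Comparison Budgets for Aggregate-then-Calibrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregate-then-Calibrate (AtC) turns human pairwise comparisons into a consensus ranking and projects a model's scores onto that ranking. Comparisons are the expensive input, yet the projection discards much of the ranking. We ask how many adaptive comparisons the calibrated scores themselves require. For $n$ items and Gaussian model errors that blur each rank by about $D$ positions, we show: (1) with error-free comparisons, computing the exact AtC output costs $(\frac13+o(1))\,n\log_2D$ comparisons, certifying it costs $(\frac23+o(1))\,n\log_2D$, and ranking costs $(1+o(1))\,n\log_2D$; (2) the guarantee that calibration does no harm can be kept on every input at the one-third budget; and (3) with heterogeneous Thurstone comparisons and fixed model noise, the exact output costs $n^{8/3+o(1)}$ comparisons, against $n^{4+o(1)}$ for the ranking. Every budget comes with a matching lower bound.

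## 1 Introduction

Assessment systems often have a free model score for every item and a limited supply of human attention. A conference can score all submissions automatically, but each comparison of two papers takes reviewer time. The AtC framework of Xie et al. [1] combines such inputs. It estimates a consensus ranking from comparisons, then replaces the model scores by their isotonic regression along that ranking.

The optimality guarantee in [1] is proved on the event that the whole ranking is recovered. Existing methods make this step cheaper, by using the model as a hint for sorting [2] or by choosing noisy comparisons adaptively [3]. Isotonic regression, however, pools items into long blocks, and its output does not record the order inside a block. This suggests a question: **how much of the ranking must be learned to obtain exactly the calibrated scores?**

Counting blocks does not settle it, because the block boundaries depend on the order inside the blocks. The key **insight** is that an unsorted group of $m$ items typically moves the cumulative model score by $\sqrt m$ noise units, but could move it by $m$. The first scale determines the cost of being right. The second determines the cost of being certain.

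Our contributions are the following:

- **Conceptual:** We separate three tasks: computing the calibrated scores, certifying them, and ranking the items. To our knowledge, the comparison cost of the first two has not been studied.
- **Algorithmic:** We give a deterministic procedure that refines the order only where the projection is sensitive to it. It needs neither the noise level nor the score distribution.
- **Theoretical:** Theorem 3.6 shows that the three tasks have optimal budgets in the ratio $1:2:3$, so our procedure beats every method that ranks first. Theorem 3.7 keeps the no-harm property at the smallest budget. Theorem 3.10 gives a polynomial saving in the comparison model of [1].

## 2 Lazy Calibration Framework

### 2.1 Overview

Let $y\in\mathbb R^n$ be the model scores, written $\mathbf s_p$ in [1]. Let $\theta\in\mathbb R^n$ be the consensus scores, expressed on the model's scale. The ranking $\pi$ sorts $\theta$ increasingly, and the subscript $(r)$ denotes the item of rank $r$. Our target is
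$$\hat s=\Pi_{\mathcal M_\pi}(y),\qquad \mathcal M_\pi=\{x:x_{(1)}\le\dots\le x_{(n)}\}.$$
This is the AtC output when aggregation recovers $\pi$.

A *procedure* sees $y$ and queries pairs adaptively, possibly at random. Except in Section 3.3, the query $(i,j)$ reveals whether $\theta_i<\theta_j$. Only queries are counted. A procedure is *certifying* if it never returns a wrong answer, for any $y$, ranking or coin tosses.

Logarithms have base 2. We set $\lambda=\log n$ and $q=2^{\lceil\sqrt\lambda\rceil}$.

### 2.2 Stage-1: Coarse Ordering from Model Scores

A *bucket* $(a,b]$ is the unordered set of items with ranks $a+1,\dots,b$. Stage-1 uses the model to find buckets of a common size $m$, with the last possibly smaller.

**Algorithm 1: Warm Start.** For $m=1,q,q^2,\dots$:

1. List the items by increasing $y$, and put the first $2m$ in a pool.
2. Use linear-time selection [4] to remove the $m$ lowest-ranked items of the pool as the next group. Add the next $m$ listed items, and repeat until no items remain.
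3. Check that the highest item of each group is below the lowest item of the next. If so, return $m$ and the groups.

### 2.3 Stage-2: Refinement near the Convex Minorant

**Preliminary: Convex minorants.** Let $Y_r=\sum_{k\le r}y_{(k)}$. For a set $J$ of ranks, let $\Gamma_J$ be the greatest convex minorant of the points $(r,Y_r)$, $r\in J$. Write $\Gamma$ when $J=\{0,\dots,n\}$. It is classical that $\hat s_{(r)}=\Gamma(r)-\Gamma(r-1)$ [5]. We call $h_r=Y_r-\Gamma(r)$ the *height* at $r$.

A partition into buckets reveals $Y_r$ at every bucket boundary. Stage-2 stops refining a bucket once both its ends lie well above the current minorant. The margin uses the range $R_B=\max_By-\min_By$ and one of two functions:
$$w_{\rm cert}(k)=k,\qquad w_{\rm fast}(k)=\min(k,2\lambda\sqrt k).$$

**Algorithm 2: Lazy Calibration with margin $w$.**

1. Run Algorithm 1 and mark all buckets active. Call $m$ the *level*.
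2. Let $J$ be the set of all bucket boundaries, and put $\hat h_r=Y_r-\Gamma_J(r)$. Retire each active bucket $B=(a,b]$ with $\min(\hat h_a,\hat h_b)\ge w(b-a)R_B$.
3. If no bucket is active, give each item the slope of $\Gamma_J$ over its bucket and stop.
4. Split each active bucket into active buckets of size $m/q$, the last possibly smaller (Lemma A.1). Set $m\leftarrow m/q$ and return to step 2.

Singletons always retire, so the algorithm terminates.

## 3 Main Theoretical Results

We state the results here and prove them in Appendices A–D. "With high probability" (w.h.p.) means with probability tending to one.

### 3.1 Comparison Budget Guarantee

**Assumption 3.1 (Scores).** The $\theta_i$ are i.i.d. with a fixed bounded density $f$ whose moments are all finite. Also $y_i=\theta_i+\sigma z_i$, where the $z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $\theta$.

**Assumption 3.2 (Model Quality).** The noise level satisfies $n^{c_0-1}\le\sigma\le C_0$ for constants $c_0,C_0>0$.

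In [1], the consensus is $\tilde s=s+\tilde\epsilon$ and the model score is $s+\nu$. If $s$ and $\nu$ are independent with i.i.d. Gaussian entries, Assumption 3.1 holds with $\theta_i=\mathbb E[y_i\mid\tilde s_i]$, which has the same order as $\tilde s_i$.

We write
$$D=n\sigma,\qquad K=nD^{-2/3}.$$
The model locates each rank to within about $D$ positions, and $\sigma^2K$ is the classical order of the isotonic risk [6].

**Lemma 3.3 (Few Buckets Survive).** *With $w_{\rm cert}$, Algorithm 2 is certifying. Under Assumptions 3.1 and 3.2 and with either margin, w.h.p. it returns $\hat s$ and splits at most $n^{o(1)}Kw(m)^2/m$ buckets at every level $m$.*

The next two lemmas apply to arbitrary procedures.

**Lemma 3.4 (Certificates Need Close Comparisons).** *Suppose a certifying procedure returns $\hat s$. Let $d_i$ be the least rank distance from $i$ to an item it was compared with, or $n$ if there is none. Then*
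$$\sum_i|y_i-\hat s_i|\,d_i\le2\sum_rh_r.$$

**Lemma 3.5 (Close Comparisons Are Expensive).** *Let $\theta_1,\dots,\theta_n$ be independent with continuous distribution functions $Q_i$. Fix a deterministic procedure making at most $T$ queries. Call $i$ matched if it is compared with some $j$ satisfying $|Q_i(\theta_i)-Q_i(\theta_j)|\le\eta$. For $A\ge1$ and positive integers $k,l$,*
$$P(\text{at least }k+l\text{ items are matched})\le\frac{4T}{Al}+2^{T+n}(A\eta)^k.$$

We say that a task has *budget* $\alpha$ if two statements hold for every $\varepsilon>0$:

- Some procedure w.h.p. gives the right answer within $(\alpha+\varepsilon)n\log D$ queries.
- For every procedure, even one that knows $f$ and $\sigma$, the probability of doing so within $(\alpha-\varepsilon)n\log D$ queries tends to zero.

**Theorem 3.6 (Comparison Budget Guarantee).** *Under Assumptions 3.1 and 3.2, the budgets are as follows.*

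| Task | Allowed procedures | Budget |
|---|---|---|
| Return $\hat s$ exactly | all | $1/3$ |
| Return $\hat s$ exactly | certifying | $2/3$ |
| Return $\pi$ | all, or certifying | $1$ |

*The lower bound $1/3$ also holds for returning any $u$ with $\|u-\theta\|^2\le n^{o(1)}\sigma^2K$.*

**Proof Sketch.** Blocks contain about $D^{2/3}$ items, and typical heights are about $\sigma D^{1/3}$. Most buckets therefore retire at size $D^{2/3}$ under $w_{\rm fast}$ and at size $D^{1/3}$ under $w_{\rm cert}$. Refining from size $D$ to size $m$ costs $\log(D/m)$ queries per item.

The lower bounds $1/3$ and $1$ follow by counting outputs. For $2/3$, Lemma 3.4 forces almost every item to meet a partner within about $D^{1/3}$ ranks. Lemma 3.5 shows that finding such partners costs as much as locating every item to that precision. The full proof is in Appendices A and B.

**Remark.** The ratio does not depend on model quality: a better model lowers $D$ and shrinks all three costs together. The last statement of the theorem shows that exactness is free to first order, since merely attaining the isotonic error rate already costs one third.

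### 3.2 No-Harm Guarantee

The optimality theorem of [1] rests on a deterministic fact: projection moves $y$ no farther from any $x\in\mathcal M_\pi$, and in particular from a ground truth with that order. The fast procedure can lose this property when Assumption 3.1 fails. A small correction restores it without paying for certification.

**Theorem 3.7 (No-Harm Guarantee).** *For each $\varepsilon\in(0,1)$ there is a procedure, with $\sigma$ as a parameter, whose output $u$ satisfies*
$$\|u-x\|\le\|y-x\|\quad\text{for every }y,\text{ every }\pi\text{ and every }x\in\mathcal M_\pi.$$
*Under Assumptions 3.1 and 3.2, w.h.p. it uses at most $(\frac13+\varepsilon)n\log D$ queries and $\|u-\hat s\|^2=o(\sigma^2K)$.*

**Proof Sketch.** Slightly lower the calibrated scores of the bottom $n/\lambda$ items, and raise those of the top $n/\lambda$. This lifts the cumulative residual above any dip that an unsorted bucket could hide. The full proof is in Appendix C.

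### 3.3 Guarantee under Heterogeneous Thurstone Noise

We now use the comparison model of [1, 7], in which close items are hard to tell apart.

**Assumption 3.8 (Noisy Annotators).** The level $\sigma$ is fixed. The density $f$ is supported on $[0,1]$ and lies between two positive constants there. A query names a pair $(i,j)$ and an annotator from a fixed finite pool. An annotator of precision $\gamma>0$ independently reports $i\succ j$ with probability $F(\gamma(\theta_i-\theta_j))$, where $F$ is the logistic or normal distribution function.

The cost is now governed by the gaps $g_r=\theta_{(r+1)}-\theta_{(r)}$ that must be resolved.

**Lemma 3.9 (Gaps at Selected Ranks).** *Under Assumptions 3.1 and 3.8, let $\mathcal C\subseteq\{1,\dots,n-1\}$ be a function of $(y_{(1)},\dots,y_{(n)})$, and fix $0<\delta<\alpha\le1$.*

1. *If $|\mathcal C|\le n^{\alpha+o(1)}$ w.h.p., then $\sum_{r\in\mathcal C}g_r^{-2}\le n^{2+2\alpha+\delta}$ w.h.p.*
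2. *If $|\mathcal C|\ge n^{\alpha-o(1)}$ w.h.p., then $\#\{r\in\mathcal C:g_r\le n^{-1-\alpha+\delta}\}\to\infty$ in probability.*

**Theorem 3.10 (Thurstone Budget Guarantee).** *Under Assumptions 3.1 and 3.8, fix $\varepsilon>0$. A procedure that knows none of the parameters returns $\hat s$ exactly, w.h.p., within $n^{8/3+\varepsilon}$ queries. With $n^{8/3-\varepsilon}$ queries, the success probability of every procedure tends to zero. Both statements hold for $\pi$ with $4$ in place of $8/3$.*

**Proof Sketch.** Lazy calibration cuts the order at $n^{1/3+o(1)}$ ranks, where the smallest gap is about $n^{-4/3}$. Ranking must resolve the smallest gap overall, which is about $n^{-2}$. Resolving a gap $g$ takes about $g^{-2}$ queries. The full proof is in Appendix D.

## 4 Additional Related Work

**Sorting and Active Ranking.** Bai and Coester [2] sort with $O(\sum_i\log(\eta_i+2))$ comparisons when item $i$ has predicted-rank error $\eta_i$. Followed by isotonic regression, this costs $O(n\log D)$ here. Heckel et al. [3] give nearly optimal noisy algorithms for cutting an order at prescribed ranks, and we use their result as a subroutine. The noiseless version is multiple selection [8, 9]; Lemma A.1 is a special case, included for completeness. In our problem the cut positions depend on the hidden order.

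**Isotonic Regression with Human Rankings.** Xu et al. [10] rank items from comparisons and then denoise labels by isotonic regression. Su [11] projects review scores onto an author's ranking. These works and [1] bound the statistical error after a full ranking has been formed.

**Convex Hulls and Entropy.** Discarding regions before sorting them is the idea behind output-sensitive and instance-optimal hull algorithms [12, 13]. There the points are given, whereas each point $(r,Y_r)$ here requires a selection. Our volume bound (4) adapts Stanley's map between order and chain polytopes [14], which also underlies entropy methods for sorting [15].

## 5 Conclusion

Calibrated scores are cheaper than the ranking that defines them. They cost one third as much with error-free comparisons, two thirds if they must be certified, and polynomially less under Thurstone noise. These results are asymptotic and assume independent Gaussian model errors. We report no experiments, and the lower-order terms may matter at practical sizes. Sharp constants for comparisons flipped with a fixed probability, as are known for sorting [16], remain open.

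## Appendix A: Analysis of Lazy Calibration

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line, and factors $n^{o(1)}$ are deterministic. Let $V=\theta_{(n)}-\theta_{(1)}$. The following event $\mathcal G$ holds w.h.p.

- **(G1)** $V\le n^{o(1)}$, and every interval of length $t$ contains at most $C\lambda(nt+1)$ of the $\theta_i$.
- **(G2)** $|\sum_{a<r\le b}z_{(r)}|\le\lambda\sqrt{b-a}$ for all $a<b$.
- **(G3)** The range of $y$ is at least $\sigma$ on every run of more than $\lambda^2$ consecutive ranks.

The bound on $V$ follows from the moment assumption. For the rest of (G1), cut the line into $n$ cells of mass $1/n$. A given cell holds at least $\lambda$ points with probability at most $1/\lceil\lambda\rceil!=o(1/n)$. An interval of length $t$ meets at most $n\|f\|_\infty t+2$ cells.

The $z_{(r)}$ are i.i.d. and independent of $\theta$, so (G2) follows from a union bound. So does (G3), because a run of $k$ ranks has range below $\sigma$ with probability at most $0.7^{k-1}$.

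**Lemma A.1.** *A set of $M\le m$ items can be split into consecutive groups of size $m/q$, the last possibly smaller, with $M(\log q+O(\log\log q))$ queries.*

*Proof.* Put $t=\log q$ and $g=qt$. If $M\le g$, sort the set. Otherwise form at most $2M/g$ lists of at most $g$ items and sort each, using at most $M\lceil\log g\rceil$ queries.

Mark every $t$-th item of each list. Then $t$ rounds of median finding among the marked items give fewer than $q$ splitters, with at most $M/(tq)$ marked items in each resulting cell. This costs $O(M)$, as does merging the splitters into all the lists.

A list with $j$ marked items in a cell has at most $t(j+1)$ items there. Each cell therefore has at most $t(M/(tq)+2M/g)\le3m/q$ items and contains $O(1)$ required cuts. Selection makes all these cuts with $O(M)$ queries. ∎

**Lemma A.2.** *Let $N\le n$ and $\mu_1\le\dots\le\mu_N\le\mu_1+v$. Let the $\zeta_k$ be i.i.d. $\mathcal N(0,1)$, and let $H_j$, $0\le j\le N$, be the height of $\sum_{k\le j}(\mu_k+\zeta_k)$ above its convex minorant. For $x\ge1$,*
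$$\mathbb E\,\#\{j:H_j\le x\}\le C\lambda^4x^2\,(\lambda+v^{2/3}N^{1/3}).$$

*Proof.* Let $\ell_j$ be the largest positive integer $\ell\le\min(j,N-j)$ with $\mu_{j+\ell}-\mu_{j-\ell+1}\le\ell^{-1/2}$, or $0$ if there is none. We claim that
$$P(H_j\le x)\le C\lambda^4x^2/(\ell_j+1).\tag{1}$$
We may assume $\ell:=\ell_j\ge x^2$. Define the independent walks $W^+_t=\sum_{j<k\le j+t}\zeta_k$ and $W^-_t=-\sum_{j-t<k\le j}\zeta_k$. Let $\kappa$ be a subgradient of the minorant at $j$. If $H_j\le x$, then for $0\le t\le\ell$,
$$W_t^++\sum_{j<k\le j+t}(\mu_k-\kappa)\ge-x,\qquad W_t^-+\sum_{j-t<k\le j}(\kappa-\mu_k)\ge-x.$$
Except with probability $2e^{-\lambda^2/2}$, both $W^\pm_\ell\le\lambda\sqrt\ell$. Taking $t=\ell$ then gives $|\mu_k-\kappa|\le\beta:=(\lambda+2)/\sqrt\ell$ for $j-\ell<k\le j+\ell$. Hence both of the independent events
$$E^\pm=\{W_t^\pm+\beta t\ge-x\text{ for }t=0,\dots,\ell\}$$
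occur.

Embed either walk in a Brownian motion $W$. Except with probability $3ne^{-\lambda^2/2}$, we have $|W_t-W_{\lfloor t\rfloor}|\le\lambda$ on $[0,\ell]$ and, by time inversion, $W_t+\beta t\ge0$ for all $t\ge\ell$. Moreover,
$$P\Big(\inf_{t\ge0}(W_t+\beta t)\ge-x-\lambda\Big)=1-e^{-2\beta(x+\lambda)}\le2\beta(x+\lambda).$$
Thus $P(E^\pm)\le C\lambda^2x/\sqrt\ell$, which proves (1).

For a fixed $\ell$, the differences $\mu_{j+\ell}-\mu_{j-\ell+1}$ sum over $j$ to at most $2\ell v$. Hence $\#\{j:\ell_j<\ell\}\le2\ell+2v\ell^{3/2}$. Summing over powers of two $\ell\le2N$,
$$\sum_j\frac1{\ell_j+1}\le\sum_\ell\frac2\ell\min(N+1,\,2\ell+2v\ell^{3/2})\le C(\lambda+v^{2/3}N^{1/3}).\qquad∎$$

### A.2 Proof of Lemma 3.3

**Correctness.** We show that when $B=(a,b]$ retires,
$$Y_r\ge\Gamma_J(r)\quad\text{for }a\le r\le b.\tag{2}$$
Let $k=b-a$. The function $\Gamma_J$ is linear on $[a,b]$, with some slope $\kappa$. The path $Y$ stays within $kR_B$ of its chord over $[a,b]$, so (2) always holds if $w(k)=k$.

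Otherwise $k>4\lambda^2$, and we work on $\mathcal G$. By (G3), $\hat h_a\ge2\lambda\sigma\sqrt k$. Let $p$ be the left end of the maximal linear piece of $\Gamma_J$ containing $[a,b]$. Then $\hat h_p=0$, so $p<a$. Put $\beta=\lambda\sigma/\sqrt k$. If $\theta_{(a)}\le\kappa-\beta$, then (G2) gives the contradiction
$$\hat h_a=\sum_{p<r\le a}(y_{(r)}-\kappa)\le\max_{t\ge0}(\lambda\sigma\sqrt t-\beta t)=\tfrac14\lambda\sigma\sqrt k.$$
So $\theta_{(r)}>\kappa-\beta$ for all $r\ge a$. For $r\in[a,b]$ it follows that $Y_r-\Gamma_J(r)\ge\hat h_a-\beta k-\lambda\sigma\sqrt k\ge0$.

Enlarging $J$ only lowers $\Gamma_J$, so (2) persists. At termination $\Gamma_J$ lies below the whole path, and therefore equals $\Gamma$.

**Counting splits.** Work on $\mathcal G$ at level $m$. Every multiple of $m$ in $[0,n]$ belongs to $J$ or lies in a retired bucket. By (2), $\Gamma_J$ lies below the minorant of $Y$ on the grid $\{0,m,\dots,Nm\}$, where $N=\lfloor n/m\rfloor$. So $\hat h_{jm}$ is at least the height above that grid minorant.

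Set aside the last bucket and the at most $V/\sigma\le VK$ buckets on which $\theta$ varies by more than $\sigma$. Every other bucket has $R_B\le3\lambda\sigma$. If it is split, one of its ends has grid height below $3\lambda\sigma w(m)$.

Given $\theta$, apply Lemma A.2 to $Y_{jm}/(\sigma\sqrt m)$, with $v=V\sqrt m/\sigma$ and $x=3\lambda w(m)/\sqrt m$. Here $v^{2/3}N^{1/3}\le V^{2/3}K$. Markov's inequality and a union bound over the $O(\sqrt\lambda)$ levels finish the proof. ∎

The proof does not depend on the starting level. The bound at level $m$ also remains valid if retirement was skipped at earlier levels.

### A.3 Upper Bounds in Theorem 3.6

Each trial of Algorithm 1 costs $O(n)$, so Stage-1 costs $O(n\sqrt\lambda)$. On $\mathcal G$ we have $\|y-\theta\|_\infty\le\lambda\sigma$, so by (G1) model ranks and consensus ranks differ by at most $C\lambda^2D$. Once $m$ exceeds this, the $j$-th true bucket lies among the first $(j+1)m$ listed items, and the trial succeeds. The starting level is thus at most $Cq\lambda^2D=n^{o(1)}D$.

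Fix $0\le\rho<1$. By Lemma A.1, the levels above $D^\rho$ cost at most $(1-\rho+o(1))n\log D$, even if nothing retires. Taking $\rho=0$ and never retiring sorts the items with budget $1$.

By Lemma 3.3, w.h.p. the buckets split at each level $m$ contain at most $n^{1+o(1)}w(m)^2D^{-2/3}$ items. Take $\rho=\frac23-\varepsilon$ for $w_{\rm fast}$ and $\rho=\frac13-\varepsilon$ for $w_{\rm cert}$. The levels $m\le D^\rho$ then cost $o(n)$ in total. Since $\varepsilon>0$ is arbitrary, this gives the budgets $1/3$ and $2/3$. ∎

## Appendix B: Lower Bounds

### B.1 Blocks, Heights and Residuals

**Lemma B.1.** *On $\mathcal G$, every block of $\hat s$ has at most $C\lambda^2D^{2/3}$ items, and $\max_rh_r\le C\lambda^2\sigma D^{1/3}$.*

*Proof.* Take a block of length $L\ge3$ and value $\kappa$, and let $\ell=\lfloor L/3\rfloor$. The mean of $y$ is at least $\kappa$ on its first $\ell$ ranks and at most $\kappa$ on its last $\ell$. By (G2), the remaining ranks all have $|\theta_{(r)}-\kappa|\le\lambda\sigma/\sqrt\ell$. Then (G1) gives $\ell\le C\lambda(\lambda D/\sqrt\ell+1)$, which proves the first claim.

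Within any block, $h_r$ is a partial sum of $y$ centered at its block mean. The contribution of $\theta$ is nonpositive because $\theta$ increases. The contribution of the noise is at most $2\lambda\sigma\sqrt L$. ∎

Zhang's bound [6] states that $\mathbb E[\|\hat s-\theta\|^2\mid\theta]\le C\sigma^2(\lambda+(V/\sigma)^{2/3}n^{1/3})$. Hence w.h.p. $\|\hat s-\theta\|^2\le n^{o(1)}\sigma^2K$. Also, w.h.p. $|z_i|\ge2\lambda^{-1}$ for all but $o(n)$ items. So w.h.p. all but $o(n)$ items satisfy
$$|\hat s_i-\theta_i|\le n^{o(1)}\sigma D^{-1/3},\qquad|y_i-\hat s_i|\ge\sigma/\lambda.\tag{3}$$

### B.2 Proof of Lemma 3.4

Let $\xi=y-\hat s$, let $r_i$ be the rank of $i$, and put $x_i=r_i+\operatorname{sign}(\xi_i)\,d_i/2$. If $i$ and $j$ were compared and $r_i<r_j$, then $d_i,d_j\le r_j-r_i$, so $x_i\le x_j$.

Let $\pi'$ sort $x$, breaking ties by $\pi$. It gives the same answer as $\pi$ to every query made. The procedure is certifying, so $\hat s$ is also the projection of $y$ onto the cone $\mathcal M_{\pi'}$. This cone contains $x$, and hence $\langle\xi,x\rangle\le0$.

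The partial sums of $\xi$ along $\pi$ are the $h_r$, with $h_n=0$. Summation by parts gives
$$\tfrac12\sum_i|\xi_i|d_i\le-\sum_i\xi_ir_i=\sum_rh_r.\qquad∎$$

### B.3 Proof of Lemma 3.5

Given an acyclic list of inequalities among the scores, let $\theta_i^-$ be the largest $\theta_j$ for which "$\theta_j<\theta_i$" is listed, or $-\infty$ if there is none. Define $\theta_i^+$ symmetrically. For every set $S$ of items,
$$P\big(\text{the list holds, and }Q_i(\theta_i)-Q_i(\theta_i^-)\le t\text{ for all }i\in S\big)\le t^{|S|}.\tag{4}$$
To see this, reveal the scores in a topological order of the list. When $i$ is reached, $\theta_i^-$ is known and $Q_i(\theta_i)$ is uniform on $[0,1]$.

Now consider a node of the decision tree that compares $i$ and $j$, and define $\theta_i^\pm$ from the answers leading to it. Call the node *lucky for $i$* if
$$|Q_i(\theta_i)-Q_i(\theta_j)|\le\eta\quad\text{and}\quad Q_i(\theta_i^+)-Q_i(\theta_i^-)>A\eta.$$
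Fix all scores except $\theta_i$. The values of $\theta_i$ that reach the node form either the empty set or the interval $(\theta_i^-,\theta_i^+)$. The values satisfying the first condition have mass at most $2\eta$. Therefore
$$P(\text{node reached and lucky for }i)\le(2/A)\,P(\text{node reached}).$$
Summing over nodes and both participants, the expected number of items that are ever lucky is at most $4T/A$. There are fewer than $l$ of them except with probability $4T/(Al)$.

A matched item that is never lucky has $Q_i(\theta_i)-Q_i(\theta_i^-)\le A\eta$ at the final leaf, because $\theta_i^-$ only increases. Apply (4) to each of the at most $2^T$ leaves and at most $2^n$ sets of $k$ items. ∎

### B.4 Lower Bounds in Theorem 3.6

Given $y$, the $\theta_i$ are independent. Let $Q_i$ be their conditional distribution functions, and let $p$ be the density of $y_i$. The density of $Q_i$ is at most $\|f\|_\infty/(\sigma p(y_i))$, and
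$$P(p(y_i)<\lambda^{-2})\le P(|y_i|>\lambda)+2/\lambda\to0.$$
So w.h.p. all but $o(n)$ items are *regular*, meaning that $Q_i$ is $(C\lambda^2/\sigma)$-Lipschitz.

Let $\alpha$ be the claimed budget, and take $0<\varepsilon<\alpha$. Stop the procedure after $T=\lfloor(\alpha-\varepsilon)n\log D\rfloor$ queries, and set $k=\lceil(1-\varepsilon/2)n\rceil$. Since $\log D\ge c_0\lambda$,
$$2^{T+n}\big(n^{o(1)}D^{-\alpha}\big)^k\to0.\tag{5}$$
Given $y$ and the coins, there are at most $2^T$ possible outputs.

**Computing ($\alpha=1/3$).** Suppose the output $u$ has $\|u-\theta\|^2\le n^{o(1)}\sigma^2K$, as $\hat s$ does w.h.p. Outside an event of probability $o(1)$, at least $k$ regular items then have $|u_i-\theta_i|\le n^{o(1)}\sigma D^{-1/3}$. For a fixed output and a fixed set of $k$ regular items, this has conditional probability at most $(n^{o(1)}D^{-1/3})^k$. Now use (5).

**Ranking ($\alpha=1$).** All but $n/\lambda$ consecutive gaps are at most $\lambda V/n$, which on $\mathcal G$ is at most $n^{o(1)}\sigma/D$. Apply (4) with $t=n^{o(1)}/D$ to the chain of inequalities given by each possible output, and use (5).

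**Certifying ($\alpha=2/3$).** Suppose the procedure returns within $T$ queries, and exclude an event of probability $o(1)$. By Lemma 3.4, Lemma B.1 and (3), all but $o(n)$ items have $d_i\le d:=\lceil\lambda^4D^{1/3}\rceil$.

With indices truncated to $[1,n]$, we have $\sum_r(\theta_{(r+d)}-\theta_{(r-d)})\le2dV$. So all but $o(n)$ items were compared with a partner whose score differs by at most $2\lambda dV/n\le n^{o(1)}\sigma D^{-2/3}$. The regular ones among them are matched with $\eta=n^{o(1)}D^{-2/3}$.

Apply Lemma 3.5 given $y$ and the coins, with $A=\lambda^2$ and $l=\lfloor\varepsilon n/4\rfloor$. Its first term is $O(1/\lambda)$, and its second tends to zero by (5). ∎

## Appendix C: Proof of Theorem 3.7

**Procedure.** Put $m_1=D^{2/3-\varepsilon/2}$ and $k=\lfloor n/\lambda\rfloor$. Run Algorithm 2 with $w_{\rm fast}$, retiring nothing at levels above $m_1$, and call its output $s'$. Then sort into singletons every bucket that meets the $k$ lowest or $k$ highest ranks. This last step costs $O(n)$. By Appendix A.3, the total is w.h.p. at most $(\frac13+\frac\varepsilon2+o(1))n\log D$.

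Let $H=m_1\|y-s'\|_\infty$. Form $u$ from $s'$ by subtracting $H/k$ on the $k$ lowest items and adding $H/k$ on the $k$ highest. A *lower set* consists of the first several buckets and a proper, possibly empty, subset of the next. Without further queries, check that:

1. $\sum_{i\in I}(y_i-u_i)\ge0$ for every lower set $I$, and $\sum_i(y_i-u_i)=0$;
2. $\|u\|\le\|y\|$.

Return $u$ if both hold, and return $y$ otherwise.

**No harm.** Every $x\in\mathcal M_\pi$ is a constant vector minus a nonnegative combination of indicators of lower sets. The first check thus gives $\langle y-u,x\rangle\le0$. With the second,
$$\|y-x\|^2-\|u-x\|^2=\|y\|^2-\|u\|^2-2\langle y-u,x\rangle\ge0.$$

**The checks pass w.h.p.** On $\mathcal G$ we have $s'=\hat s$, and the total sum is zero. If $I$ ends at a bucket boundary $r$, its sum is at least $h_r\ge0$. Otherwise $I$ ends inside a bucket $(a,b]$ with several items. It then contains all the $k$ lowest items and none of the $k$ highest, so its sum is at least $h_a-m_1\|y-\hat s\|_\infty+H\ge0$.

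By the min–max formula [5], $\|\hat s-\theta\|_\infty\le\|y-\theta\|_\infty\le\lambda\sigma$. Hence $H\le2\lambda\sigma m_1$. Using $D\le C_0n$,
$$\|u-\hat s\|^2=2H^2/k\le C\lambda^3D^{-\varepsilon}\sigma^2K=o(\sigma^2K).$$
Since $\sigma^2K=\sigma D^{1/3}$, we also get
$$\|u\|^2-\|\hat s\|^2\le2H(V+2\lambda\sigma)+2H^2/k\le n^{o(1)}\sigma D^{2/3}.$$
By (3), w.h.p. $\|y\|^2-\|\hat s\|^2=\|y-\hat s\|^2\ge\sigma D/(2\lambda^2)$, which is larger. So the second check passes too. ∎

## Appendix D: Thurstone Comparisons

### D.1 Proof of Lemma 3.9

Transform the $\theta_i$ into uniform variables by their distribution function. This changes gaps by at most constant factors. Divide the $n+1$ uniform spacings into consecutive groups of sizes between $b=\lceil\lambda^2\rceil$ and $2b$, and condition on the group totals. By Chernoff bounds, w.h.p. all totals lie in $[b/(2n),4b/n]$.

Given the totals, the groups are independent. A spacing in a group of size $b'$ is the total times a $\mathrm{Beta}(1,b'-1)$ variable. Thus $P(g_r\le x)\le Cnx$ for all $x$, and $P(g_r\le x)\ge cnx$ for $x\le1/n$.

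The totals confine each $\theta_{(r)}$ to an interval of length $Cb/n$. Let $\bar\theta_r$ be its left end, and replace $y_{(r)}$ by $\bar\theta_r+\sigma z_{(r)}$. The joint law of the sequences $(\theta_{(r)})$ and $(y_{(r)})$ changes by Kullback–Leibler divergence at most $Cn(b/n)^2\to0$. By Pinsker's inequality, we may therefore take $\mathcal C$ to be independent of the gaps given the totals.

For part 1, put $x_0=n^{-1-\alpha-\delta/2}$. A union bound shows that w.h.p. $g_r\ge x_0$ for all $r\in\mathcal C$. Also $\mathbb E[g_r^{-2}\mathbf 1\{g_r\ge x_0\}]\le Cn/x_0$, and Markov's inequality gives the claim.

For part 2, choose $n^{\alpha-o(1)}$ ranks of $\mathcal C$ in distinct groups. Their gaps are independent, and each is at most $n^{-1-\alpha+\delta}$ with probability at least $cn^{\delta-\alpha}$. ∎

### D.2 Proof of Theorem 3.10

We may assume $\varepsilon<1$. Set $\delta=\varepsilon/3$, and let $\alpha=1/3$ for $\hat s$ and $\alpha=1$ for $\pi$.

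**Upper bounds.** We use [3, Theorem 1(a)]. Let $\tau_i$ be the probability that $i$ beats a uniformly chosen other item, and suppose the $\tau_i$ are distinct. With probability at least $1-n^{-2}$, their algorithm finds the $r$ items with the smallest $\tau_i$ within
$$C\lambda\sum_i\Delta_i^{-2}\log\big(2\log(2/\Delta_i)\big)$$
queries. Here $\Delta_i=\tau_{(r+1)}-\tau_i$ for those $r$ items, and $\Delta_i=\tau_i-\tau_{(r)}$ for the others.

Use any one annotator. Then $(n-1)\tau_i=\sum_jF(\gamma(\theta_i-\theta_j))-\frac12$, so $\tau_i-\tau_j\ge c(\theta_i-\theta_j)$ whenever $\theta_i>\theta_j$. Every $\Delta_i$ is at least $cg_r$. By (G1), the $t$-th item on either side of the cut has $\Delta_i\ge ct/(\lambda n)$ once $t\ge C\lambda$. Lemma 3.9(1), applied to all ranks, shows that w.h.p. all gaps exceed $n^{-3}$. So a cut at $r$ costs at most $n^{o(1)}(g_r^{-2}+n^2)$.

Run Algorithm 2 with $w_{\rm fast}$ and no warm start, beginning with a single bucket at the least level $m\ge n$. Make every cut with the subroutine above. W.h.p. all of the fewer than $n$ calls succeed. The set $\mathcal C$ of cuts in an error-free run is a function of $(y_{(r)})$, and Lemma 3.3 gives $|\mathcal C|\le n^{1/3+o(1)}$ w.h.p. To obtain $\pi$, make all $n-1$ cuts instead. In both cases Lemma 3.9(1) bounds the total by $n^{2+2\alpha+\delta+o(1)}$.

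**Lower bounds.** Let $T=n^{2+2\alpha-\varepsilon}$ and $x=n^{-1-\alpha+\delta}$, so that $(n+T)x^2\to0$. Let $\mathcal C$ be the set of ranks $r$ at which the correct output strictly separates items $(r)$ and $(r+1)$. W.h.p. $|\mathcal C|\ge n^{\alpha-o(1)}$, by Lemma B.1 in the case of $\hat s$. By Lemma 3.9(2), for every fixed $t$, w.h.p. at least $2t$ of these ranks have $g_r\le x$.

Fix a parity. Call $\{(r),(r+1)\}$ a *close pair* if $r$ has this parity and $g_r\le x$. Close pairs are disjoint. Condition on the sorted scores and on the ranking up to swaps within close pairs. The orientations of these pairs are then independent fair bits.

Consider a second experiment in which both members of each close pair receive the smaller score. Its output is independent of the bits. All winning probabilities are bounded away from $0$ and $1$. Hence, for each value of the bits, the chain rule bounds the Kullback–Leibler divergence between the two laws of $y$ and the answers by $C(n+T)x^2=o(1)$.

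Let $E$ be the event that the output separates at least $t$ close pairs and correctly orders every close pair it separates. It has probability at most $2^{-t}$ in the second experiment, and so at most $2^{-t}+o(1)$ in the first. Outside an event of probability $o(1)$, a correct output implies $E$ for one of the two parities. The success probability is therefore at most $2^{1-t}+o(1)$ for every $t$, and tends to zero. ∎
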